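# A Short Proof of the Characterization of Propriety-Preserving Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring rule can be adapted to a downstream task by transforming its inputs with a map $\nu$ and its value with a map $h$. Shahroudi, Komisarenko and Kull state that propriety survives exactly when $\nu$ is a bijection and $h$ is positive affine. Their argument uses the Hessian of the entropy and the derivative of $h$. The statement is false as printed, so we correct it and prove it under both of its natural readings. For transformations that must work for every rule, the proof is a single comparison of a gamble with a sure loss. For one fixed rule, we give an elementary proof that needs three outcomes and continuity in the forecast, but no differentiability. Counterexamples show why the statement must change.

## 1 Introduction

Proper scoring rules reward honest probabilistic predictions, but they need not reflect the costs of the person who acts on them. Shahroudi, Komisarenko and Kull [11] therefore propose learning a transformed rule
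$$
S(P,y)=h\bigl(L(P\circ\nu^{-1},\nu(y))\bigr) \tag{1}
$$
from a given rule $L$. Their main theoretical result, Proposition 1 of [11], takes $L$ to be (strictly) proper and $h,\nu$ to be continuous. It asserts that $S$ is (strictly) proper if and only if $\nu$ is a bijection and $h(s)=as+b$ with $a>0$.

A toy example explains why $h$ should be affine. A safe action loses $1$, and a gamble loses $0$ on heads and $2$ on tails. Charge a forecaster the loss of the action that is best under her report. This rule is proper however ties are broken. Now suppose she believes the coin is fair. If ties go to the gamble and losses are squared, she gains by misreporting. If ties go to the safe action and we take square roots, she again gains by misreporting. Our main proof is this example with arbitrary stakes and odds.

The result in [11] can be read as answering either of two questions:

1. Which pairs $(h,\nu)$ preserve the propriety of every rule $L$?
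2. Which pairs preserve the propriety of one given rule $L$?

Earlier work settles the role of $\nu$. Allen, Ginsbourger and Ziegel [1] show that a transformed kernel score stays strictly proper exactly when $\nu$ is injective, and Pic et al. [8] prove sufficiency for general rules. Nonlinear $h$ appears in the study of risk attitudes. There, the distortion of reports is analysed in [14, 7], and Liu and Saona [5] describe the binary rules that are proper under all exponential utilities at once.

The only earlier argument we know for the full characterization is the one in [11]. It differentiates the Savage representation, takes the entropy to have a definite Fréchet Hessian and $h$ to be differentiable, and ends with a covariance argument. These smoothness conditions are absent from the statement, and the last step fails even for the binary Brier score.

This paper makes three contributions:

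1. We answer the first question with a proof that uses two outcomes and no derivatives.
2. We answer the second for strictly proper rules on at least three outcomes that are continuous in the forecast, including the continuous ranked probability score (CRPS).
3. We show that the printed statement cannot be proved, and identify what has to change.

Section 2 fixes the notation. Section 3 states both characterizations and proves the first, Section 4 gives the counterexamples, and Section 5 concludes. The second characterization is proved in the Appendix.

## 2 Preliminaries

Let $\mathcal Y\subseteq\mathbb R$ be a Borel set with at least two points.

***Forecasts*** belong to a class $\mathcal P$ of probability distributions on $\mathcal Y$ that contains the finitely supported ones. As in [11], the point masses $\delta_y$ are thus available. We write $P(x)$ for the distribution function of $P$.

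***A scoring rule*** is a function $L:\mathcal P\times\mathcal Y\to\mathbb R$. It is *proper* if its expected scores are finite and
$$
\mathbb E_{Y\sim Q}\,L(Q,Y)\le \mathbb E_{Y\sim Q}\,L(P,Y)\qquad\text{for all }P,Q\in\mathcal P .
$$
It is *strictly proper* if equality forces $P=Q$ [4]. Two standard facts follow at once from the definition. The realised loss of an action that is optimal under the report is a proper rule [2]. The sum of a proper and a strictly proper rule is strictly proper; see [9] for a recent use of this with decision losses.

***Transformations*** are continuous maps $h:\mathbb R\to\mathbb R$ and $\nu:\mathcal Y\to\mathcal Y$. For (1) to make sense, $P^\nu:=P\circ\nu^{-1}$ must lie in $\mathcal P$ whenever $P$ does. We put $L^\nu(P,y)=L(P^\nu,\nu(y))$, so that $S=h\circ L^\nu$.

***The weighted CRPS*** is
$$
\int_{\mathbb R}\bigl(P(x)-\mathbf 1\{y\le x\}\bigr)^2w(x)\,dx .
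$$
Reporting $P$ instead of the truth $Q$ raises its expectation by $\int(P(x)-Q(x))^2w(x)\,dx$. The choice $w=1$ gives the CRPS, which is strictly proper on forecasts with finite mean. Taking $w$ to be the standard normal density gives a strictly proper rule on any $\mathcal P$, with values in $[0,1]$. We call this rule $B$.

## 3 Propriety-Preserving Transformations

We first record the known facts about $\nu$ [1, 8, 11], with a proof for completeness.

**Lemma 1.** *If $L$ is proper, so is $L^\nu$. If $L$ is strictly proper and $\nu$ is injective, then $L^\nu$ is strictly proper. If $S$ is strictly proper, then $\nu$ is injective.*

*Proof.* The identity $\mathbb E_{Q}L^\nu(P,Y)=\mathbb E_{Q^\nu}L(P^\nu,Y)$ gives the first claim. It also gives the second, because for injective $\nu$ the measure $P^\nu$ determines $P$: we have $P(K)=P^\nu(\nu(K))$ for every compact $K\subseteq\mathcal Y$. Finally, if $\nu(y)=\nu(y')$ with $y\ne y'$, then $S$ gives the reports $\delta_y$ and $\delta_{y'}$ identical scores. ∎

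### 3.1 Transforming Every Rule

Say that $(h,\nu)$ *preserves (strict) propriety* if $S$ is (strictly) proper for every (strictly) proper $L$.

**Proposition 2.** *The pair $(h,\nu)$ preserves strict propriety if and only if*

1. *$\nu$ is injective, and*
2. *$h(s)=as+b$ on $\mathbb R$, with $a>0$.*

*It preserves propriety if and only if $\nu$ is constant or $h(s)=as+b$ with $a\ge0$.*

*Proof.* **Sufficiency.** Use Lemma 1 and linearity of expectation. If $\nu$ is constant, then $S$ is constant and hence proper.

**Necessity.** In the strict case, Lemma 1 with $L=B$ shows that $\nu$ is injective. In both cases we may therefore assume that $\nu(y_0)\neq\nu(y_1)$ for some $y_0,y_1$. Fix $u<v$ and $0<\lambda<1$, and put
$$
m=\lambda u+(1-\lambda)v,\qquad Q=\lambda\delta_{y_0}+(1-\lambda)\delta_{y_1}.
$$
Consider a safe action that loses $m$, and a gamble that loses $u$ at the outcome $\nu(y_0)$ and $v$ elsewhere. The gamble is better under $\delta_{\nu(y_0)}$, the safe action is better under $\delta_{\nu(y_1)}$, and the two tie under $Q^\nu$.

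Let $C$ be the rule that charges the loss of the better action. With either way of breaking ties, $C+\varepsilon B$ is strictly proper for $\varepsilon>0$, so its transform is proper. Write down this propriety with truth $Q$, and let $\varepsilon\downarrow0$.

- If ties go to the safe action, comparing the reports $Q$ and $\delta_{y_0}$ gives $h(m)\le\lambda h(u)+(1-\lambda)h(v)$.
- If ties go to the gamble, comparing the reports $Q$ and $\delta_{y_1}$ gives $\lambda h(u)+(1-\lambda)h(v)\le h(m)$.

Equality therefore holds for all $u,v,\lambda$, which says that $h(s)=as+b$. Finally, under truth $Q$ the rule $B^\nu$ strictly prefers $Q$ to $\delta_{y_0}$. Propriety of $aB^\nu+b$ thus requires $a\ge0$, and strict propriety requires $a>0$. ∎

If $\mathcal Y$ is finite or $\nu$ is assumed onto, the two conditions are exactly those of [11].

### 3.2 Transforming One Rule

For a fixed rule, some hypothesis on $L$ is unavoidable (Section 4). We call $L$ *regular* if, for each $y$:

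- **(R1)** $L(P,y)$ is continuous in $P$ on the distributions carried by any given finite set;
- **(R2)** $L(P_M,y)\to L(P,y)$ in probability, where $P_M$ is the empirical distribution of $M$ independent draws from $P\in\mathcal P$.

Condition (R2) says that evaluating a forecast through samples is consistent. We use it only to pass from finitely supported forecasts to the others.

The CRPS and $B$ are regular. Both are quadratic in mixture weights, which gives (R1). The error in (R2) is at most $2\int|P_M(x)-P(x)|\,w(x)\,dx$. Its mean tends to zero by dominated convergence, since $\mathbb E|P_M(x)-P(x)|\le2P(x)(1-P(x))$.

**Proposition 3.** *Let $\mathcal Y$ have at least three points, and let $L$ be strictly proper and regular. Then $S$ is strictly proper if and only if*

1. *$\nu$ is injective, and*
2. *$S(P,y)=aL^\nu(P,y)+b(y)$ for a constant $a>0$ and a function $b$ integrable under every member of $\mathcal P$.*

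*Whenever $\nu$ takes at least three values, $S$ is proper if and only if condition 2 holds with $a\ge0$. In either case, if the values of $L^\nu$ form an interval, then $b$ is constant and $h(s)=as+b$ on that interval.*

The proof is in Appendix A.1. Its idea is to move a little loss from one outcome to another. Propriety fixes the rate of exchange, both before and after $h$ is applied, so $h$ has the same slope at the two losses. A third outcome lets us move one of these losses while holding the other still, so the slope is constant.

Take the CRPS on $\mathbb R$, the rule used in the experiments of [11]. Moving $P$ along a segment to $\delta_y$ takes any value $L^\nu(P,y)$ continuously to $0$, so the values form an interval. This interval contains every $|\nu(x)-\nu(y)|$, and so equals $[0,\infty)$ when $\nu$ is unbounded. The transformed CRPS is therefore strictly proper exactly when $\nu$ is strictly monotone and $h$ is positive affine on that interval.

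## 4 Counterexamples

The sufficiency part of the statement in [11] is correct. Each example below contradicts its necessity part and accounts for one feature of Propositions 2 and 3. Except in the first example, $\nu$ is the identity.

***The map $\nu$ need not be onto.*** By Lemma 1, $\nu=\arctan$ on $\mathbb R$ with $h(s)=s$ preserves strict propriety. The map $\nu(y)=\max(y,0)$ preserves propriety without being injective.

***Only attained values matter.*** The map $h(s)=|s|$ leaves the CRPS unchanged. If $L$ is merely proper, it may be constant, and then every $h$ keeps it proper.

***Two outcomes are not enough for a fixed rule.*** On $\mathcal Y=\{0,1\}$, take the Brier score $L(P,y)=(1-P(\{y\}))^2$. It is regular, and its values fill $[0,1]$. Let
$$
h(s)=4|s|^{3/2}-3s^2 .
$$
If $p$ and $q$ are the reported and true probabilities of outcome $1$, then
$$
\frac{d}{dp}\Bigl[q\,h\bigl((1-p)^2\bigr)+(1-q)\,h(p^2)\Bigr]=12\,p(1-p)(p-q).
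$$
So $h\circ L$ is strictly proper, although $h$ is affine on no interval.

This example locates the gap in [11]. That argument finds that $h'(L(P,y))$ does not depend on $y$, and infers that $h'$ is constant. Here $h'(L(P,y))=6p(1-p)$ for both outcomes, but the common value changes with $P$.

***The intercept can depend on the outcome.*** Choose a continuous $h$ with $h(s)=s$ on $[0,1]$ and $h(s)=s+1$ on $[2,3]$. If $C$ is a proper rule with values in $\{0,1\}$, then
$$
L=B+2C\qquad\text{and}\qquad h\circ L=B+3C
$$
are both strictly proper. For $C(P,y)=\mathbf 1\{y=y_0\}$, the rule $L$ is regular and $h\circ L=L+\mathbf 1\{y=y_0\}$. Thus $h$ is not affine on the values of $L$.

***Regularity cannot simply be dropped.*** In the last construction, let $C$ instead be the zero-one loss of the best guess, under the report, as to whether $y=y_0$. Condition 2 would make $(1-a)B+(3-2a)C$ independent of $P$. Along a segment from $\delta_{y_0}$ to another point mass, $C(\cdot,y_0)$ jumps, while $B(\cdot,y_0)$ is continuous and nonconstant. This forces both $a=3/2$ and $a=1$, a contradiction.

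## 5 Conclusion

The transformations that preserve strict propriety are the injective maps of the outcome combined with positive affine maps of the score. The necessity of an affine $h$ follows from breaking one tie in two ways. This is the classical argument for the uniqueness of von Neumann–Morgenstern utility [13], placed inside a strictly proper rule.

For a single regular rule on three or more outcomes, the same conclusion holds on the attained values, up to an intercept that may depend on the outcome. We have not determined whether (R2) can be weakened or removed.

## Appendix

### A.1 Proof of Proposition 3

The proof borrows several ideas, all of which are derived below. The gradient identity in part A goes back to McCarthy [6] and Savage [10]. Part B is a derivative-free form of the first-order condition in [11]. Part C varies one coordinate at a time, as in uniqueness proofs for expected utility (for example [12]), and ends with a classical argument on Dini derivatives [3].

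**Sufficiency.** This follows from Lemma 1, since $\mathbb E_Q\,b(Y)$ does not depend on the report.

**Necessity.** If $S$ is strictly proper, then $\nu$ is injective by Lemma 1. So in both cases $S$ is proper and $Z=\nu(\mathcal Y)$ has at least three points. Every finitely supported distribution on $Z$ has the form $P^\nu$, so $h\circ L$ is proper among these distributions.

Fix $F=\{z_1,\dots,z_n\}\subseteq Z$ with $n\ge3$. For $p\in(0,\infty)^n$, let $\ell_i(p)$ be the score under $L$, at outcome $z_i$, of the forecast on $F$ with weights proportional to $p$. The vector $\ell(p)$ is continuous in $p$ by (R1). We have $p\cdot\ell(p)\le p\cdot\ell(q)$, with equality only when $p$ and $q$ are proportional.

**A. Loss can be traded between any two outcomes.** Fix $p$ and $i\ne j$. We claim that for all small $|t|$ there is $q^t$, with $q^t\to p$ as $t\to0$, such that
$$
\ell_i(q^t)=\ell_i(p)+t,\qquad \ell_k(q^t)=\ell_k(p)\quad(k\ne i,j). \tag{2}
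$$
By propriety, $G(q)=q\cdot\ell(q)$ satisfies
$$
(q'-q)\cdot\ell(q')\le G(q')-G(q)\le(q'-q)\cdot\ell(q).
$$
Since $\ell$ is continuous, this gives $\nabla G=\ell$. Hence $d(q)=q\cdot\ell(p)-G(q)\ge0$ has gradient $\ell(p)-\ell(q)$.

Take a small closed ball around $p$ in the hyperplane $q_j=p_j$. On this ball, $d$ vanishes only at $p$. Let $q^t$ minimise $d(q)+tq_i$ over the ball. Then $d(q^t)\le t(p_i-q^t_i)\to0$, so $q^t\to p$ by compactness. For small $|t|$ the minimiser is therefore interior, and its first-order conditions are (2).

**B. The slopes of $h$ agree across outcomes.** Write $q=q^t$ with $t\neq0$, and set
$$
x=\ell_i(p),\qquad x'=\ell_j(p),\qquad \tau=x'-\ell_j(q),
$$
$$
\Delta=h(x+t)-h(x),\qquad \Delta'=h(x')-h(x'-\tau).
$$
Only coordinates $i$ and $j$ have changed. Propriety of $L$ and of $h\circ L$, under the truths $q$ and $p$, therefore reads
$$
\frac{q_i}{q_j}\,t\le\tau\le\frac{p_i}{p_j}\,t,\qquad
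\frac{q_i}{q_j}\,\Delta\le\Delta'\le\frac{p_i}{p_j}\,\Delta .
$$
So $\tau=\alpha t$ and $\Delta'=\beta\Delta$ for some $\alpha,\beta$ between $q_i/q_j$ and $p_i/p_j$. In particular, $\tau$ has the sign of $t$ and tends to zero with it, and
$$
\frac{\Delta'}{\tau}=\frac\beta\alpha\cdot\frac{\Delta}{t},\qquad \frac\beta\alpha\to1 .
$$

Let $D^+h$ and $D^-h$ be the upper limits of the right and left difference quotients of $h$. They always exist in $[-\infty,\infty]$. Letting $t\downarrow0$ gives $D^+h(x)\le D^-h(x')$, and letting $t\uparrow0$ gives $D^-h(x)\le D^+h(x')$. Exchanging $i$ and $j$ in the second inequality, we conclude that
$$
D^+h(\ell_i(p))=D^-h(\ell_j(p))\qquad\text{for all }p\text{ and all }i\ne j. \tag{3}
$$

**C. A third outcome makes the slope constant.** Use part A to trade between $i$ and an index other than $i$ and $j$. This leaves $\ell_j$ unchanged, so (3) at the new forecast gives
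$$
D^+h(\ell_i(p)+t)=D^-h(\ell_j(p))\qquad\text{for all small }|t|.
$$
The range $I_i$ of $\ell_i$ is an interval by continuity, and it is open by part A. We have shown that $D^+h$ is locally constant on $I_i$, so it has a single value $a_i$ there.

Take $u<v$ in $I_i$ and put $c=(h(v)-h(u))/(v-u)$. The function $h(s)-cs$ takes equal values at $u$ and $v$, so it attains both its maximum and its minimum over $[u,v]$ at points of $[u,v)$. At the maximum we get $a_i\le c$, and at the minimum $a_i\ge c$. Thus $h$ is affine on $I_i$ with slope $a_i$. By (3), all the $a_i$ equal one number $a$.

**D. From finite sets to all forecasts.** We now have constants $b_z$ with
$$
h(L(R,z))=aL(R,z)+b_z \tag{4}
$$
for all $z\in F$ and all $R$ with support $F$. By (R1), this extends to every $R$ carried by $F$. Enlarging $F$ cannot change $a$ or $b_z$, since each $I_i$ has more than one point. Any two finite sets lie in a common one, so (4) holds for all $z\in Z$ and all finitely supported $R$ on $Z$.

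Given $P\in\mathcal P$, apply (4) to the empirical distribution of $\nu(Y_1),\dots,\nu(Y_M)$, where the $Y_k$ are independent draws from $P$. By (R2) and the continuity of $h$,
$$
S(P,y)=aL^\nu(P,y)+b(y),\qquad b(y):=b_{\nu(y)} .
$$
The function $b$ is integrable because $S$ and $L^\nu$ are. If $P^\nu\ne Q^\nu$, then under truth $Q$ the rule $L^\nu$ strictly prefers $Q$ to $P$. Hence $a\ge0$, and $a>0$ if $S$ is strictly proper.

Finally, each $b_z$ equals $h(r)-ar$ for some rational $r$, since the intervals $I_i$ are open. The continuous function $h(s)-as$ therefore takes only countably many values on the range of $L^\nu$. If that range is an interval, the function is constant on it. ∎
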